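# Forgetting an Irrelevant Past Can Make Gradient Ascent Non-Elementarily Slow at Learning When to Stop Thinking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient ascent on the reward per unit time of a stopping policy. The anytime algorithm has $K$ unit-time stages and finitely many Markov observations, each with its own sigmoid parameter. Gradients are exact, initial parameters are bounded, and learning rates lie between two positive constants. We construct three-stage problems on which accuracy $\varepsilon$ takes $\mathrm{poly}(1/\varepsilon)$ steps, but takes a non-elementary number of steps once observations with identical futures are merged. For each fixed $K\ge3$, the worst case over problems with at most $1/\varepsilon$ observations is a tower of exponentials of height $(K-2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. If observations record their history, or time is charged at a fixed price, $K-2$ exponentials suffice. The lower bound extends to sampled gradients with polynomially growing batches.

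## 1. Introduction and Motivation

Picture a machine that looks at each envelope up to three times. The first look reveals whether the address is typed or handwritten. After the second look, the two kinds of envelope may be in exactly the same position: the current reading is equally reliable, and a third look would help equally. A designer would naturally discard the old distinction. No reward is lost, and there is one parameter fewer to learn. We show that such simplifications can turn a polynomial learning time into one that exceeds every fixed tower of exponentials.

Póczos et al. (2009) formulated the task of learning when to stop so as to maximize reward per unit time. They proposed *Direct Gradient Ascent* (DGA), bounded the error of its gradient estimate, and gave a sampling rule intended to prevent slow convergence near an optimum. At best, guarantees of this kind deliver the exact gradient. We ask how many steps DGA needs even then.

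We use the policy class of their toy problem, with one sigmoid parameter for each observation, or *cell*. There are $K$ unit-time stages and $M$ cells, which form a Markov chain. Write $\exp_j$ for the $j$-fold exponential. For fixed $K$, bounded initial parameters, and learning rates between two positive constants, we prove the following.

- For $K\ge3$ and $M\le1/\varepsilon$, the worst-case number of steps needed to come within $\varepsilon$ of the optimal rate is a tower of height $(K-2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ (Theorems 2 and 5).
- If the criterion is instead reward minus a fixed price per unit time, $\exp_{K-2}(\mathrm{poly}(M/\varepsilon))$ steps suffice (Proposition 4).
- That smaller bound also holds for reward per unit time if each cell determines the cells before it (Theorem 6).
- Our hard three-stage problems take only polynomially many steps once certain cells are split into two identical copies (Corollary 7).

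Depth alone therefore accounts for at most $K-2$ exponentials. The rest comes from the interaction of the ratio criterion with forgetting. The gradient charges for time at the current reward rate, so an unskilled learner finds time cheap and learns to think for long. A cell shared by a common and a rare kind of instance learns this mostly from the common kind. When the rate rises, the common kind stops reaching that cell, and the rare kind must undo the lesson alone. This takes exponentially long. Its completion raises the rate again, which starts the same process at another cell.

Section 2 sets up the model, Section 3 derives the results, and Section 4 discusses their limits.

**Related work:** For discounted problems in which every state can be an initial state, Agarwal et al. (2021) prove global convergence of softmax policy gradient, and Mei et al. (2020) prove an $O(1/t)$ rate with a trajectory-dependent constant. Bhandari and Russo (2024) treat optimal stopping, also with an exploratory initial distribution. In the present model every instance starts at the first stage.

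The closest lower bound is due to Li et al. (2021). They show that $|\mathcal S|^{2^{\Omega(H)}}$ steps can be needed with $|\mathcal S|$ states and effective horizon $H$, even at constant accuracy and with a uniform initial distribution. That bound is polynomial when the horizon is fixed. Ours concerns small accuracies and a different criterion, and is non-elementary at horizon three. Like them and Du et al. (2017), we use a sequence of lengthening plateaus. Towers whose height grows with depth appear in the analysis of tree search by Coquelin and Munos (2007).

Merging states with identical rewards and transitions preserves optimal behaviour (Givan et al., 2003; Li et al., 2006). Our result concerns its effect on learning time. Treating a ratio as a moving price goes back to Dinkelbach (1967), and Tian and Yang (2026) use this view to train agents for reward rate. Our count of phases adapts an idea from Radzik's (1992) analysis of that method.

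We also use the performance difference identity (Kakade & Langford, 2002). The role of accumulated visit weights, and monotone improvement at any learning rate, appear in Laroche and Tachet des Combes (2021). Our changes of variable are related to the mirror-descent view of reparameterization (Amid & Warmuth, 2020) and to conservation laws in linear networks (Arora et al., 2018).

## 2. Formal Definition of the Problem

Fix $K\ge2$ and $B\ge1$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $K$ and $B$.

A *problem* has disjoint finite sets of cells $\mathcal Y_1,\dots,\mathcal Y_K$, with $M$ cells in total. An instance starts in $\mathcal Y_1$ with distribution $\pi$. At $s\in\mathcal Y_k$ we may quit and receive a reward in $[0,1]$ whose mean, given the past, is $r(s)$. If $k<K$, we call $s$ a *decision cell*, and we may instead continue to $s'\in\mathcal Y_{k+1}$, drawn from $P(\cdot|s)$. If $P(s'|s)>0$, then $s$ is a *parent* of its *child* $s'$. Quitting at stage $k$ uses $k$ time units. There is no state aliasing in this model.

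A policy continues at $s$ with probability $x(s)$. Let $d(s)$ be its probability of visiting $s$, $R$ its expected reward, and $T=\sum_s d(s)\in[1,K]$ its expected time. Its reward rate is $\rho=R/T$, and $\rho^*$ is the largest possible rate. At decision cells we set $x(s)=1/(1+e^{-\theta(s)})$.

*Exact DGA* is the iteration $\theta_{t+1}=\theta_t+\lambda_tG_t$, where $G_t=\nabla\rho(\theta_t)$ and $\lambda_t\ge0$. A subscript $t$ always refers to the policy at step $t$. The *gap* is $\gamma_t=\rho^*-\rho_t$.

*Sampled DGA* replaces $G_t$ by the estimate of Póczos et al.,
$$\hat G=\frac1n\sum_{j=1}^n\Big(\frac{r_j}{\hat T}-\frac{\hat r\,\tau_j}{\hat T^2}\Big)\psi_j. \tag{1}$$
Here $r_j$ and $\tau_j$ are the rewards and times of $n$ fresh instances, with averages $\hat r$ and $\hat T$. The score $\psi_j(s)$ is $1-x(s)$ if instance $j$ continued at $s$, is $-x(s)$ if it quit there, and is $0$ otherwise.

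We consider runs with $\|\theta_0\|_\infty\le B$. Such a run is

- *bounded* if $\|\theta_{t+1}-\theta_t\|_\infty\le BK$ for all $t$;
- *regular* if $1/B\le\lambda_t\le B$ for all $t$.

All gradients and estimates below have coordinates in $[-K,K]$, so every run with $\lambda_t\le B$ is bounded. Bounded runs also allow adaptive and unbounded learning rates, as in normalized gradient ascent.

## 3. The Time Needed to Learn a Stopping Policy

### 3.1. One Step of Gradient Ascent

For a price $\nu\in[0,1]$, put $J_\nu(x)=R-\nu T$. Let $V^x_\nu=r$ on $\mathcal Y_K$, and at decision cells define
$$A^x_\nu(s)=\sum_{s'}P(s'|s)V^x_\nu(s')-r(s)-\nu,\qquad V^x_\nu(s)=r(s)+x(s)A^x_\nu(s).$$
Then $J_\nu(x)=\sum_s\pi(s)V^x_\nu(s)-\nu$. The advantage of continuing, $A^x_\nu(s)$, lies in $[-K,1]$ and is affine in $\nu$ with slope in $[-K,-1]$. Write $A^*_\nu$ and $V^*_\nu$ for the maxima over $x$. Backward induction attains them simultaneously and gives $V^*_\nu=r+(A^*_\nu)^+$.

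For two policies $x$ and $x'$ we have $V'-V=(x'-x)A+x'P(V'-V)$. Unrolling this gives
$$J_\nu(x')-J_\nu(x)=\sum_s d'(s)\,(x'(s)-x(s))\,A^x_\nu(s). \tag{2}$$
At $\nu=\rho(x)$ the left side equals $T'(\rho'-\rho)$. By differentiation, exact DGA has the form
$$\theta_{t+1}(s)=\theta_t(s)+w_t\,d_t(s)\,x_t(s)(1-x_t(s))\,\tilde A_t(s), \tag{3}$$
with $w_t=\lambda_t/T_t$ and $\tilde A_t=A_t:=A^{x_t}_{\rho_t}$. Gradient ascent on $J_\nu$ has the same form, with $w_t=\lambda_t$ and $\tilde A_t=A^{x_t}_\nu$. Put $\Lambda_t=\sum_{\tau<t}w_\tau$.

We use two changes of variable:
$$u(\theta)=2\theta+e^\theta-e^{-\theta},\qquad F(\theta)=\theta+e^\theta .$$
They satisfy $u'=1/(x(1-x))$, $F'=1/(1-x)$, and
$$e^{|\theta|}\le1+|u|\le3e^{|\theta|},\qquad \min(x,1-x)=\Theta\Big(\frac1{1+|u|}\Big),\qquad -\ln(1+|u|)\le F\le1+|u|. \tag{4}$$
Both $\ln u'$ and $\ln F'$ are 1-Lipschitz. In a bounded run, the mean value theorem therefore gives, at each cell,
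$$u_{t+1}-u_t=\Theta(1)\,w_td_t\tilde A_t,\qquad F_{t+1}-F_t=\Theta(1)\,w_td_tx_t\tilde A_t, \tag{5}$$
where the factors $\Theta(1)$ are positive.

Now apply (2) to consecutive policies at price $\rho_t$. By (3), $(x_{t+1}-x_t)\tilde A_t\ge0$. If $|\tilde A_t-A_t|\le\xi$ everywhere, the sum in (2) is thus at least $-\xi T_{t+1}$.

In a regular run of exact DGA, every term of that sum is nonnegative. Put $\delta_t=\theta_{t+1}-\theta_t$. One step changes each $x$ and each $1-x$ by a bounded factor, so $d_{t+1}=\Theta(d_t)$ and $|x_{t+1}-x_t|=\Theta(x_t(1-x_t)|\delta_t|)$. The term for $s$ is then $\Omega(\delta_t(s)^2)$. Since $\rho_t\in[0,1]$, we obtain:

**Proposition 1.** *In (3), if $|\tilde A_t-A_t|\le\xi$ at every decision cell, then $\rho_{t+1}\ge\rho_t-\xi$. In a regular run of exact DGA, $\rho_t$ is nondecreasing and $\sum_t\delta_t(s)^2=O(1)$ for every $s$.*

### 3.2. A Hard Problem

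Let $K\ge3$ and $h=K-2$. We first choose a large constant $L\ge4K$, depending on $K$ and $B$, and then take $m$ sufficiently large. *Hidden constants never depend on $L$ or $m$.* Set
$$\nu_0=\frac1{2K},\qquad p=\frac1{4Lm},\qquad q=\frac p{8KL},\qquad \Delta_i=q^i,\qquad \varepsilon_m=q^{m+1}.$$
We specify the reward of a stage-$k$ cell through its *surplus* $v(s)=r(s)-k\nu_0$. Thus $J_{\nu_0}$ is the expected surplus of the cell at which we quit.

The problem $\mathcal P_m$ contains $m$ *gadgets*. Each consists of two deterministic paths that merge:
$$a_1\to\dots\to a_h\to c\to f,\qquad b_1\to\dots\to b_h\to c .$$
The starting probabilities are $\pi(a_1)=p$ and $\pi(b_1)=Lp$. In gadget $i$,
$$v(a_k)=-k\Delta_i,\qquad v(b_k)=(h+1-k)L\Delta_i,\qquad v(c)=0,\qquad v(f)=-4K\Delta_i .$$

The remaining starting probability, $\pi_0\ge1/2$, is divided equally among $m^2$ disjoint *easy chains* of $K$ cells. Every cell of an easy chain has reward $\nu_0-v_0$, where $v_0=hL^2p\sum_{i\le m}\Delta_i/\pi_0$.

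For large $m$, all rewards lie in $[\nu_0/2,1]$ and are nondecreasing along every path. There are at most $2Km^2$ cells.

From $a_1$ the best surplus is obtained by quitting at $c$. From every other starting cell it is obtained by quitting at once. One policy does all of this, and its expected surplus is zero by the choice of $v_0$. Hence $\rho^*=\nu_0$.

Let $\ell_t(s)\ge0$ be the best surplus from a starting cell $s$ minus the expected surplus of $x_t$ from $s$. Then
$$T_t\gamma_t=\sum_{s\in\mathcal Y_1}\pi(s)\ell_t(s). \tag{6}$$

### 3.3. Slow Convergence Near the Optimum

Consider any bounded run of (3) on $\mathcal P_m$ such that
$$|\tilde A_t(s)-A_t(s)|\le\frac{\varepsilon_m}{2(t+1)^2}\quad\text{for all }s,t. \tag{7}$$
This includes exact DGA. Let $\bar A_t=A^{x_t}_{\nu_0}$, the expected final surplus after continuing minus the present surplus. The slope bound on advantages and Proposition 1 give
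$$\bar A_t-\varepsilon_m\le\tilde A_t\le\bar A_t+K\gamma_t+\varepsilon_m,\qquad \gamma_\tau\le\gamma_t+\varepsilon_m\quad(\tau\ge t). \tag{8}$$

For $1\le i\le m+1$, define
$$t_i=\min\{t:\gamma_t<2L\Delta_i\},\qquad Z_i=p\sum_{t<t_i}w_t\gamma_t .$$
Both sequences are nondecreasing. We seek a lower bound on $t_{m+1}$, so we may assume it is finite. We will show that $Z_1\ge m$ and $Z_{i+1}\ge\exp_h(Z_i)$.

**Step 1: The easy chains.** Every policy has $\rho\ge\nu_0/(2K)$. At the first cell $s$ of an easy chain we therefore have $\tilde A_t(s)=-\Theta(1)$, while $d_t(s)=\Theta(m^{-2})$. By (5) and (4),
$$u_0(s)-u_t(s)=\Theta(\Lambda_t/m^2),\qquad x_t(s)=\Theta\Big(\frac{m^2}{m^2+\Lambda_t}\Big). \tag{9}$$
Since $\ell_t(s)=\Theta(x_t(s))$, the easy chains together contribute $\Theta(m^2/(m^2+\Lambda_t))$ to (6).

As $\gamma_{t_1}<1/m$, it follows that $1+\Lambda_{t_1}/m^2=\Omega(m)$. Comparing a sum with an integral,
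$$Z_1\ge\Omega(p)\sum_{t<t_1}\frac{w_tm^2}{m^2+\Lambda_t}\ge\Omega(pm^2)\ln\Big(1+\frac{\Lambda_{t_1}}{m^2}\Big)=\Omega\Big(\frac{m\ln m}L\Big).$$
Hence $Z_1\ge m$ for large $m$.

**Step 2: Gadget $j$ converges quickly after $t_{j+1}$.** Let $\Delta=\Delta_j$ and $t\ge t_{j+1}$. By (8), $K\gamma_t\le3KL\Delta_{j+1}\le p\Delta/2$. Thus (6) gives $\ell_t(a_1)\le\Delta/2$ and $\ell_t(b_1)\le\Delta/(2L)$.

From $a_1$, every exit other than $c$ loses at least $\Delta$, and exiting at $f$ loses $4K\Delta$. From $b_1$, continuing loses at least $L\Delta$. Therefore
$$\prod_{k\le h}x_t(a_k)\ge\tfrac12,\qquad x_t(c)<\tfrac12,\qquad x_t(b_1)\le\tfrac12. \tag{10}$$

The expected surplus from $a_k$ is a convex combination of $v(a_k)\le-\Delta$ and the expected surplus from the next cell. It is at least $-\Delta/2$ at $a_1$, hence also at $a_2,\dots,a_h,c$. So $\bar A_t(a_k)\ge\Delta/2$. Also $\bar A_t(c)=-4K\Delta$ and $\bar A_t(b_1)\le-L\Delta$. By (8),
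$$\tilde A_t(a_k)\ge\Delta/4,\qquad \tilde A_t(c)\le-\Delta,\qquad \tilde A_t(b_1)\le-L\Delta/2 .$$

The cells $a_k$ and $c$ are visited with probability at least $p/2$, and $b_1$ with probability $Lp$. Put $I=\Lambda_t-\Lambda_{t_{j+1}}$. Starting from (10) at time $t_{j+1}$, equations (5) and (4) give
$$1-x_t(a_k),\ x_t(c)=O\Big(\frac1{p\Delta I}\Big),\qquad x_t(b_1)=O\Big(\frac1{L^2p\Delta I}\Big).$$
A wrong exit loses $O(\Delta)$ from $a_1$ and $O(L\Delta)$ from $b_1$. Gadget $j$ thus contributes $O(1/I)$ to (6).

For the remaining steps, fix $i\le m$ and write $\Delta=\Delta_i$ and $Z=Z_i\ge m$. Cell names now refer to gadget $i$. Define
$$t'=\min\{t:\gamma_t<\Delta/(4K)\},$$
so that $t_i\le t'\le t_{i+1}$.

**Step 3: The passage from $t_i$ to $t'$ is short.** Let $t_i\le t<t'$ and $I=\Lambda_t-\Lambda_{t_i}$. By Steps 1 and 2, the easy chains and the gadgets $j<i$ contribute $O(m^2/I)$ to (6). Under any policy, the gadgets $j\ge i$ contribute at most
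$$\sum_{j\ge i}O(L^2p\Delta_j)=O(L\Delta/m)\le\Delta/(8K).$$
Since $\gamma_t\ge\Delta/(4K)$, we conclude that
$$\Lambda_t-\Lambda_{t_i}=O(m^2/\Delta)\qquad(t_i\le t<t'). \tag{11}$$

**Step 4: The shared cell learns to continue.** Let $t<t_i$. At price $\rho_t$, a transition $s\to s'$ in gadget $i$ gains
$$r(s')-r(s)-\rho_t=\gamma_t+v(s')-v(s).$$
Here $|v(s')-v(s)|\le L\Delta\le\gamma_t/2$. Hence $\tilde A_t=\Theta(\gamma_t)$ is positive throughout the gadget, and none of its parameters decreases. In particular $d_t(c)=\Theta(Lp)$. Since $d_t(a_k)\le p$ and $d_t(b_k)\le Lp$, equation (5) shows that at time $t_i$,
$$|u(a_k)|=O(Z),\qquad |u(b_k)|=O(LZ),\qquad u(c)\ge\Omega(LZ). \tag{12}$$

These estimates persist until $t'$. For $t_i\le t<t'$ we have $\gamma_t\le3L\Delta$. So $|\tilde A_t|=O(L\Delta)$ in the gadget, and $\tilde A_t(c)\ge-5K\Delta$. By (11) and $Lpm^2=m/4$, all but the last of these steps together

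- change $u(a_k)$ by $O(m)$,
- change $u(b_k)$ by $O(Lm)$,
- lower $u(c)$ by at most $O(m)$.

As $m\le Z$, this preserves (12) when $L$ is large. The last step moves each parameter by at most $BK$. By (4), it changes each $1+|u|$ by a bounded factor and leaves $\theta(c)$ positive. Thus (12) holds at $t'$, with constants independent of $L$.

**Step 5: Unlearning takes $h$ exponentials.** Let $t''$ be the first time after $t'$ with $x_{t''}(c)<1/2$. By (10), $t''\le t_{i+1}$.

For $t'\le t<t''$, the expected surplus from $c$ is at most $-2K\Delta$. So $\bar A_t(a_k)\le-\Delta$ and $\bar A_t(b_k)\le-L\Delta$. Moreover $K\gamma_t+\varepsilon_m\le\Delta/2$ by (8). Therefore
$$\tilde A_t(a_k)=-\Theta(\Delta),\qquad \tilde A_t(b_k)=-\Theta(L\Delta),\qquad \tilde A_t(c)=-\Theta(\Delta).$$

For $1\le k\le h+1$, measure the traffic along the two paths by
$$X^a_k=p\Delta\sum_{t'\le t<t''}w_t\prod_{j<k}x_t(a_j),\qquad X^b_k=Lp\Delta\sum_{t'\le t<t''}w_t\prod_{j<k}x_t(b_j).$$
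For $k\le h$, equation (5) shows that $F(a_k)$ falls by $\Omega(X^a_{k+1})$ during this interval, and that $|u_{t''}(a_k)|=O(Z+X^a_k)$. By (4) and (12), the fall is at most $O(Z)+\ln(1+X^a_k)$.

Likewise $F(b_k)$ falls by $\Omega(LX^b_{k+1})$, and its fall is at most $O(LZ)+\ln(1+X^b_k)$. Both paths therefore satisfy
$$X_{k+1}\le C_1\big(Z+\ln(1+X_k)\big),\qquad 1\le k\le h, \tag{13}$$
with $C_1$ independent of $L$.

Meanwhile $u(c)$ falls from at least $\Omega(LZ)$ to below zero. By (5), this requires $X^a_{h+1}+X^b_{h+1}\ge\Omega(LZ)$. Choose $L$ so large that one of the paths must have $X_{h+1}\ge4C_1Z$, and consider that path.

If $X_{k+1}\ge4C_1y$ for some $y\ge Z$, then (13) and $y\ge m$ give
$$X_k\ge e^{3y}-1\ge m^2e^y\ge4C_1e^y .$$
Applying this $h$ times yields $X_1\ge m^2\exp_h(Z)$. On the other hand, $X_1\le Lp\Delta\Lambda_{t_{i+1}}$. Since $2qm^2\ge1$ for large $m$,
$$Z_{i+1}\ge2Lp\Delta_{i+1}\Lambda_{t_{i+1}}\ge2qX_1\ge\exp_h(Z_i).$$

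**Step 6: Counting steps.** By induction, $\Lambda_{t_{m+1}}\ge Z_{m+1}\ge\exp_{hm}(m)$. In a bounded run $|\theta_t(s)|\le B+BKt$, so (9) and (4) imply $\Lambda_t=O(m^2e^{BKt})$. Hence
$$BK\,t_{m+1}\ge\exp_{hm-1}(m)-O(\ln m).$$
Also $\exp_{hm-1}(m)\ge e^{m-e}\exp_{hm-1}(e)=e^{m-e}\exp_{hm}(1)$. Thus $t_{m+1}>\exp_{hm}(1)$ for large $m$. Taking $C=32KL^2$, we have established the lower bound.

**Theorem 2.** *Fix $K\ge3$ and $B\ge1$. There is a constant $C$ such that the following holds for all large $m$, with $\varepsilon_m=(Cm)^{-(m+1)}$. The problem $\mathcal P_m$ has at most $2Km^2$ cells, deterministic transitions, and mean rewards that never decrease with further thinking. Every bounded run of exact DGA on it, and more generally every bounded run of (3) satisfying (7), has*
$$\rho^*-\rho_t>\varepsilon_m\qquad\text{for all }t\le\exp_{(K-2)m}(1).$$

### 3.4. Estimated Gradients

Each coordinate of (1) is a function of four sample means of variables bounded by $K$. This function is $O(1)$-Lipschitz because $\hat T\ge1$. Its value at the four expectations is the true gradient coordinate, by the likelihood-ratio identity (Williams, 1992). Hoeffding's inequality (1963) and a union bound give
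$$\|\hat G-G_t\|_\infty=O\Big(\sqrt{\ln(M/\delta')/n}\Big)$$
with conditional probability at least $1-\delta'$. At step $t$ take $\delta'=\delta/(2(t+1)^2)$. These failure probabilities sum to less than $\delta$.

On $\mathcal P_m$, sampled DGA has the form (3) with $w_t=\lambda_t/T_t$ and $\tilde A_t=T_t\hat G/(d_tx_t(1-x_t))$. Suppose that all learning rates are at most $B$ and that (7) has held before step $t$. Then $|u_t|=O(t+1)$ by (5).

Every cell lies on a deterministic path with starting probability at least $1/(2m^2)$. Hence (4) gives $d_tx_t(1-x_t)=\Omega(m^{-2}(t+1)^{1-K})$. With a batch of size $n_t\ge\varepsilon_m^{-3}(t+1)^{2K+3}\ln(2/\delta)$, we get
$$|\tilde A_t-A_t|=O\big(m^2\sqrt{\ln m}\;\varepsilon_m^{3/2}\big)\,(t+1)^{-2}.$$
For large $m$ this implies (7) at step $t$. Induction on $t$ now yields:

**Corollary 3.** *Let $m$ be large and $0<\delta<1$. Run sampled DGA on $\mathcal P_m$ with $\|\theta_0\|_\infty\le B$ and $\lambda_t\le B$. Suppose each batch size is chosen before the batch is drawn and satisfies $n_t\ge\varepsilon_m^{-3}(t+1)^{2K+3}\ln(2/\delta)$. Then the conclusion of Theorem 2 holds with probability at least $1-\delta$.*

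### 3.5. A Matching Upper Bound

We return to arbitrary problems. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/(4K)$. We will use the elementary inequalities
$$z\exp_j(y)\le\exp_j(y)^z\le\exp_j(zy)\qquad(y,z,j\ge1). \tag{14}$$

Consider a regular run, either of exact DGA or of gradient ascent on some $J_\nu$. In both cases $w_t=\Theta(1)$. Suppose that the prices used between times $\sigma$ and $\sigma'$ lie in $[\alpha,\beta]\subseteq[0,1]$. Call a decision cell *critical* if
$$A^*_\beta(s)<-\eta\le A^*_\alpha(s).$$
Let $\mu(s)$ be the expected number of critical cells met from $s$ onwards, including $s$, if we never quit early. Put $\mu=\sum_s\pi(s)\mu(s)$ and
$$Q=\sigma+M/\varepsilon,\qquad N_t(s)=\sum_{\sigma\le\tau<t}w_\tau d_\tau(s),\qquad W_t(s)=V^*_\beta(s)-V^{x_t}_\beta(s)\in[0,K].$$

We construct numbers $H_k$ such that, for $s\in\mathcal Y_k$ and $\sigma\le t\le\sigma'$,
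$$N_t(s)\ge H_k\quad\Longrightarrow\quad W_t(s)\le2(K-k)\eta+K(\beta-\alpha)\mu(s). \tag{15}$$
Take $H_K=0$. Suppose (15) holds at stage $k+1$, and let $s\in\mathcal Y_k$.

By (5) and (4), $|u_t(s)|=O(Q+N_t(s))$ and $x_t(s)=\Omega(1/(Q+N_t(s)))$. A child $s'$ with $P(s'|s)\ge\eta/(KM)$ therefore satisfies
$$N_t(s')\ge\Omega\Big(\frac1Q\Big)\sum_{\sigma\le\tau<t}\frac{N_{\tau+1}(s)-N_\tau(s)}{Q+N_\tau(s)}\ge\Omega\Big(\frac1Q\Big)\ln\Big(1+\frac{N_t(s)}Q\Big).$$
All such children obey the bound in (15) once $N_t(s)\ge H'_k:=Q\exp(C_2QH_{k+1})$, for a suitable constant $C_2$. The other children have total probability at most $\eta/K$. From then on,
$$PW_t(s)\le\omega:=(2(K-k)-1)\eta+K(\beta-\alpha)P\mu(s).$$

Write $A^*=A^*_\beta(s)$. We have
$$W_t(s)=(A^*)^+-x_t(s)A^*+x_t(s)\,PW_t(s),\qquad A^*-PW_t(s)\le\tilde A_t(s)\le A^*_\alpha(s).$$
There are four cases.

1. If $-\eta\le A^*\le\omega+\eta$, then $W_t(s)\le\omega+\eta$, whatever $x_t(s)$ is.
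2. If $s$ is critical, then $|A^*|\le\eta+K(\beta-\alpha)$. So $W_t(s)\le\omega+\eta+K(\beta-\alpha)$.
3. If $A^*>\omega+\eta$, then $\tilde A_t(s)\ge\eta$. We have $W_t(s)\le\omega+\eta$ once $1-x_t(s)\le\eta$.
4. If $A^*_\alpha(s)<-\eta$, then $\tilde A_t(s)\le-\eta$. We have $W_t(s)\le\omega+\eta$ once $x_t(s)\le\eta/K$.

When $N_t(s)$ first reaches $H'_k$, it overshoots by at most $B$, so $|u_t(s)|=O(H'_k)$. In cases 3 and 4, $u(s)$ then moves in the required direction by $\Omega(\eta)$ per unit of $N(s)$. By (4), a further $O(H'_k/\eta+\eta^{-2})=O(QH'_k)$ units suffice. This proves (15) with $H_k=O(QH'_k)$.

By (14), $H_1\le\exp_{K-2}(Q^{O(1)})$. A starting cell with $\pi(s)\ge\eta/(KM)$ has $N_{\sigma'}(s)=\Omega((\sigma'-\sigma)/Q)$. The other starting cells contribute at most $\eta$ to $\sum_s\pi(s)W_{\sigma'}(s)$. Averaging (15) gives the following.

**Proposition 4.** *In the setting above, there is a constant $C_3$ such that $\sigma'-\sigma\ge\exp_{K-2}((\sigma+M/\varepsilon)^{C_3})$ implies*
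$$\max_xJ_\beta(x)-J_\beta(x_{\sigma'})\le\varepsilon/2+K(\beta-\alpha)\mu .$$
*In particular, every regular run of exact gradient ascent on $J_\nu$, for a fixed price $\nu\in[0,1]$, is $\varepsilon$-optimal after $\exp_{K-2}((M/\varepsilon)^{C_3})$ steps.*

For exact DGA with $K\ge3$, divide time into phases $0=\sigma_0<\sigma_1<\cdots$, each just long enough for Proposition 4. Since the rate never decreases, in phase $j$ we may take $\alpha=\rho_{\sigma_j}$ and $\beta=\rho_{\sigma_{j+1}}$. Let $\mu_j$ be the corresponding value of $\mu$.

We have $J_\beta(x_{\sigma_{j+1}})=0$ and $\max_xJ_\beta(x)\ge\rho^*-\beta$. Thus
$$\gamma_{\sigma_{j+1}}\le\varepsilon/2+K\mu_j\gamma_{\sigma_j}.$$
Because $A^*_\nu$ is monotone in $\nu$, each cell is critical in at most one phase. Hence $\sum_j\mu_j\le K$.

If $\gamma_{\sigma_n}>\varepsilon$, then $\gamma_{\sigma_{j+1}}\le2K\mu_j\gamma_{\sigma_j}$ for all $j<n$. The arithmetic–geometric mean inequality gives
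$$\varepsilon<\prod_{j<n}2K\mu_j\le(2K^2/n)^n .$$

It remains to bound $\sigma_n$. The numbers $Q_j=\sigma_j+M/\varepsilon\ge2$ satisfy $Q_{j+1}\le\exp_{K-2}(Q_j^{C_4})$ for some constant $C_4$. Choose $C_5$ so that $C_5Q^{C_4}\le Q^{C_5}$ for all $Q\ge2$. By (14), $Q_{j+1}^{C_5}\le\exp_{K-2}(Q_j^{C_5})$. Therefore $\sigma_n\le\exp_{(K-2)n}((M/\varepsilon)^{C_5})$.

The least $n$ with $(2K^2/n)^n\le\varepsilon$ and the largest $m$ with $\varepsilon_m\ge\varepsilon$ are both $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. So this bound matches Theorem 2. Let $\log^*y$ denote the least $j$ with $\exp_j(1)\ge y$.

**Theorem 5.** *Fix $K\ge3$ and $B\ge1$, and let $n$ satisfy $(2K^2/n)^n\le\varepsilon$. On every problem, every regular run of exact DGA is $\varepsilon$-optimal after $\exp_{(K-2)n}((M/\varepsilon)^{O(1)})$ steps.*

*Let $\mathrm{Time}_K(\varepsilon)$ be the largest number of steps needed by such a run on a problem with at most $1/\varepsilon$ cells. Then, as $\varepsilon\to0$,*
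$$\log^*\mathrm{Time}_K(\varepsilon)=(K-2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .$$

### 3.6. Remembering the Past

Call a problem *remembering* if every decision cell has at most one parent. This holds when each observation includes the earlier ones. It also holds whenever $K=2$.

Consider a regular run of exact DGA on a remembering problem. Keep $\eta=\varepsilon/(4K)$, but now put $A^*=A^*_{\rho^*}$ and
$$W_t=V^*_{\rho^*}-V^{x_t}_{\rho_t}.$$
The two values use different prices, so $W_t$ may be negative. It vanishes on $\mathcal Y_K$ and satisfies
$$W_t=(A^*)^+-x_tA_t,\qquad A_t=A^*+\gamma_t-PW_t,\qquad \sum_s\pi(s)W_t(s)=\gamma_t. \tag{16}$$
The last identity uses $\max_xJ_{\rho^*}(x)=J_{\rho_t}(x_t)=0$.

At each decision cell define the following sums over $\tau<t$:
$$N_t=\sum w_\tau d_\tau,\qquad D_t=\sum w_\tau d_\tau x_\tau,\qquad S_t=\sum w_\tau d_\tau x_\tau A_\tau,\qquad E_t=\sum w_\tau d_\tau W_\tau .$$
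By (16), $E_t=(A^*)^+N_t-S_t$.

Since $0\le F''\le F'$, Taylor's theorem sharpens (5) to
$$0\le F_{t+1}-F_t-w_td_tx_tA_t\le O(w_td_t|A_t||\delta_t|). \tag{17}$$
By Proposition 1 and Cauchy–Schwarz, these errors sum to $O(\sqrt{N_t})$. Also $F_t\ge-O(1)-\ln(1+N_t)$ by (4) and (5). Consequently,
$$F_t\ge S_t-B,\qquad -S_t\le O(1+\sqrt{N_t})\le\eta N_t+O(1/\eta). \tag{18}$$

Put $\eta_k=2(K-k)\eta$. We show by backward induction that, for suitable new numbers $H_k$,
$$E_t(s)\le\eta_kN_t(s)+H_k\qquad(s\in\mathcal Y_k,\ t\ge0). \tag{19}$$
At stage $K$ we have $E_t=0$, and we take $H_K=0$.

Let $s\in\mathcal Y_k$ with $k<K$. If a child $s'$ is a decision cell, then $s$ is its only parent, so $d_t(s')=d_t(s)x_t(s)P(s'|s)$. *This is the only use of the remembering property.* With (16), $\gamma_t\ge0$ and the induction hypothesis, it gives
$$S_t(s)\ge A^*(s)D_t(s)-\sum_{s'\text{ child of }s}E_t(s')\ge(A^*(s)-\eta_{k+1})D_t(s)-MH_{k+1}. \tag{20}$$

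If $A^*(s)\le\eta_{k+1}+\eta$, then (18) immediately gives $E_t(s)\le\eta_kN_t(s)+O(1/\eta)$.

Otherwise put $H=MH_{k+1}+B$. By (18) and (20), $F_t(s)\ge\eta D_t(s)-H$. This has two consequences:

- At all times, $x_t(s)\ge\underline x:=e^{-H-2}$.
- Once $D_t(s)\ge\bar D:=(H+2/\eta)/\eta$, we have $1-x_t(s)\le\eta$, because $F\le2e^\theta$.

Splitting the sum at the time when $D_t(s)$ reaches $\bar D$ gives $N_t-D_t\le(\bar D+B)/\underline x+\eta N_t$. Using $A^*\le1$ and (20),
$$E_t\le(N_t-D_t)+\eta_{k+1}D_t+MH_{k+1}\le\eta_kN_t+MH_{k+1}+\frac{\bar D+B}{\underline x}. \tag{21}$$

Thus (19) holds with $H_k=O(\eta^{-2})\exp(O(MH_{k+1}))$. By (14), $H_1\le\exp_{K-2}((M/\varepsilon)^{O(1)})$. Finally, sum (19) over $\mathcal Y_1$. Since the gap never increases, (16) gives
$$\gamma_t\Lambda_t\le\sum_{\tau<t}w_\tau\gamma_\tau\le\frac\varepsilon2\Lambda_t+MH_1 .$$
As $\Lambda_t=\Omega(t)$, we conclude:

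**Theorem 6.** *On a remembering problem, every regular run of exact DGA is $\varepsilon$-optimal after $\exp_{K-2}((M/\varepsilon)^{O(1)})$ steps. In particular, polynomially many steps suffice on every two-stage problem.*

For our three-stage example more is true. Take $K=3$, and obtain $\mathcal P'_m$ from $\mathcal P_m$ by giving each of the two paths in every gadget its own copy of $c$. The copies have the same reward and the same successor. The new problem is remembering and has the same optimal rate.

The only superpolynomial factor in the preceding proof is now $1/\underline x$ in (21), at starting cells with $A^*>0$. These are the cells $a=a_1$. Let $c$ be the copy that follows $a$, in a gadget of scale $\Delta$. Then
$$A_t(c)=\gamma_t-12\Delta,\qquad A_t(a)=\Delta+\gamma_t+x_t(c)A_t(c),\qquad d_t(c)=p\,x_t(a).$$
Also $|A_t(c)|\le12(\Delta+\gamma_t)$ and $|\delta_t(c)|=O(p)$. By (17), each step increases $F(a)-F(c)$ by at least
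$$w_t\,p\,x_t(a)\,(\Delta+\gamma_t)(1-O(p)),$$
which is nonnegative for large $m$.

The parameter $\theta(a)$ can decrease only when $x_t(c)>1/12$. At such a time $F_t(c)\ge-O(1)$, and hence $F_t(a)\ge-O(1)$. Steps are bounded, so $x_t(a)=\Omega(1)$ throughout. We may therefore use $\underline x=\Omega(1)$ in (21), which makes $H_1$ polynomial. Together with Theorem 2, this gives the separation announced in the introduction.

**Corollary 7.** *Let $K=3$ and let $m$ be large. On $\mathcal P'_m$, every regular run of exact DGA is $\varepsilon_m$-optimal after $(1/\varepsilon_m)^{O(1)}$ steps. The problem $\mathcal P_m$ is obtained from it by merging $m$ pairs of cells with identical rewards and transitions. On $\mathcal P_m$, every such run needs more than $\exp_m(1)$ steps.*

## 4. Discussion and Conclusion

Our lower bound is a worst-case statement about high accuracy. The need for small $\varepsilon$ is inherent: for fixed $K$ and $\varepsilon$, Theorem 5 bounds the time by an elementary function of $M$.

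The lower bound does not cover fixed small batches, steps that move the parameters by unbounded amounts, or the Cross-Entropy hybrid of Póczos et al. The upper bounds assume exact gradients, unit stage times and Markov cells. Whether the noise of a fixed batch removes or preserves the plateaus remains open.

**Contributions:** For every fixed number of stages $K\ge3$, we determined the leading term in the height of the tower that describes the worst-case learning time of exact DGA. That time is non-elementary already for three stages, although there is no aliasing and every regular run converges to the optimal rate. Accuracy of the gradient estimate alone therefore cannot yield an elementary convergence bound.

We also identified the cause. Fixing the price of time, recording the history, or using only two stages each restores an elementary bound. In our three-stage example, keeping one bit of irrelevant history reduces the time from a tower to a polynomial.
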